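\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\vt}{\vartheta}
\newcommand{\Div}{\nabla\cdot}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Stable branched limits of the DMK model]{Stable branched limits of the superlinear Dynamic Monge--Kantorovich model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the extended Dynamic Monge--Kantorovich model a conductivity grows as the power $\beta$ of the flux it carries. For $\beta>1$, simulations indicate convergence to singular branched networks. We prove that this happens, in a stable way, for point sources and sinks in any dimension $d\ge2$, provided that $(d-1)\beta(\beta-1)<2$. Take any polygonal tree that joins the points with nonzero flux on each edge. We exhibit a set of positive initial conductivities, open in a weighted norm, for which the solution is global and the flux converges to a flow on a nearby $C^1$ tree. These data are concentrated near the tree and unbounded at its vertices. The limit can be arbitrarily far from optimal for every branched transport cost. We also prove that, on a two-dimensional cylinder between two electrodes and for $1<\beta<2$, generic small smooth perturbations of the uniform conductivity, compatible with reflection at the electrodes, concentrate the whole flux on one curve.
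\end{abstract}

\keywords{Dynamic Monge--Kantorovich equations, branched transport, nonlinear stability, Liouville theorems}
\maketitle

\section{Introduction}

In this paper we study the long-time behavior of the extended Dynamic Monge--Kantorovich (DMK) model of Facca, Cardin and Putti~\cite{FCP}. Let $\Omega\subset\R^d$ be a smooth bounded domain and let $f$ be a forcing term of total mass zero. The conductivity $\mu$ and the potential $u$ solve
\begin{subequations}\label{dmk}
\begin{align}
&-\Div(\mu(t)\nabla u(t))=f,\\
&\mu'(t)=[\mu(t)|\nabla u(t)|]^\beta-\mu(t),\\
&\mu(0)=\mu_0>0,
\end{align}
\end{subequations}
with zero Neumann conditions. The flux is $v=-\mu\nabla u$. For $1<\beta<2$, the Lyapunov-candidate functional found in~\cite{FCP} is
\[
\mathcal L_\beta(\mu)=\frac12\int_\Omega\mu|\nabla u|^2+\frac{\beta}{2(2-\beta)}\int_\Omega\mu^{(2-\beta)/\beta}.
\]

Local existence for $\beta=1$ is proved in~\cite{FCP1}. For $\beta>1$, global existence is assumed in~\cite{FCP}, and numerical evidence is given that the flux converges to a one-dimensional network without loops. The computed networks depend strongly on $\mu_0$. In the test with one point source and two point sinks, for instance, a conductivity that starts near a Y-shaped path remains there. This raises two questions. Does the continuous model converge to singular networks, with no mesh to stop the concentration? If so, are these networks optimal for a branched transport cost $\int|dv/d\mathcal H^1|^q\,d\mathcal H^1$ as in~\cite{Xia}, with $q$ determined by $\beta$?

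We show that, on open sets of data, the answers are yes and no, respectively. Throughout the paper $d\ge2$, $\beta>1$, and
\begin{equation}\label{range}
n=d-1,\qquad m=\frac1{\beta-1},\qquad \kappa:=n\beta(\beta-1)<2 .
\end{equation}
This means $\beta<2$ in the plane and $\beta<(1+\sqrt5)/2$ in space.

Let $\Gamma_0\subset\Omega$ be a finite embedded tree with straight edges and vertex set $P$. Let $f=\sum_{p\in P}f_p\delta_p$ with $\sum f_p=0$. Some $f_p$ may vanish, so free branch points and corners are allowed. Mass balance determines a flux $j_e$ on each edge $e$. We assume $j_e\neq0$ and orient $e$ so that $j_e>0$. By a \emph{solution} we mean a pair for which $u(t)$ is the finite energy potential (Section~\ref{weights}) and $t\mapsto\log(\mu(t)/\mu_0)$ is locally Lipschitz into $L^\infty(\Omega)$.

Section~\ref{weights} defines three weights: $r$, comparable to $\dist(\cdot,P)$; $W=r^{1+\nu}$, with $\nu>0$ small; and $g$, comparable to $W^{\kappa-2}\dist(\cdot,\Gamma_0)^2$.

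\begin{Theo}\label{main}
Assume~\eqref{range}. There is an integer $N$ such that for every $\Lambda_1$ there is $\eps_0>0$ with the following property. Let $0<\eps<\eps_0$ and
\begin{equation}\label{data}
\mu_0=(g+\eps W^\kappa\psi)^{-m},\qquad \tfrac12\le\psi\le2,\qquad r^j|\nabla^j\psi|\le\Lambda_1\quad(j\le N+1).
\end{equation}
\begin{enumerate}
\item System~\eqref{dmk} has a unique global solution, which is classical outside $P$.
\item There is a tree $\Gamma$ with vertex set $P$, whose edges $\Gamma_e$ are $C^1$ graphs of slope $O(\eps^{1/4})$ over those of $\Gamma_0$, such that, as $t\to\infty$,
\[
v(t)\overset{*}{\rightharpoonup}\sum_e j_e\,\tau_e\,\mathcal H^1|_{\Gamma_e},\qquad
\int_\Omega\dist(\cdot,\Gamma)\,|v(t)|=O(e^{-\omega t}),\qquad \omega=\frac{\beta-1}{2-\kappa}.
\]
Here $\tau_e$ is the unit tangent to $\Gamma_e$.
\item At each point outside $\Gamma$, $e^t\mu(t)$ has a finite limit. At each point of $\Gamma\setminus P$, $\mu(t)$ is comparable to $e^{n\beta\omega t}$. Moreover $\mathcal L_\beta(\mu(t))\to0$.
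\end{enumerate}
\end{Theo}

No symmetry or tuning is imposed on $\psi$, so~\eqref{data} contains an open set of a weighted $C^{N+1}$ space. No optimality is imposed on $\Gamma_0$ either. In the three-point test the branch point can be placed wherever the Y is embedded. Replacing an edge by a long zigzag makes the cost of the limit exceed the minimum by any prescribed factor, for all $q\in[0,1]$ at once. Hence no relation between $\beta$ and $q$ can make the stable limits optimal, although $\mathcal L_\beta$ tends to its infimum along all these trajectories.

In Theorem~\ref{main} the shape of the network is already visible in $\mu_0$. Our second result shows that a channel also forms from almost uniform data.

\begin{Theo}\label{uniform}
Let $1<\beta<2$. Consider~\eqref{dmk} on $(0,1)\times(\R/\mathbb Z)$ with $f=0$, with $u$ constant on each end, and with unit total flux between the ends. Let $\varphi(x,y)$ be smooth, and even and $2$-periodic in $x$. Assume that $\int_0^1\varphi\,dx$ attains its maximum at a single point $y_*$, with nonzero second derivative. For small $\eta>0$, the datum $\mu_0=1+\eta\varphi$ has a global classical solution. Its flux converges, in the sense of measures, to the unit flow along a $C^1$ graph joining the two ends. This graph tends to $\{y=y_*\}$ in $C^1$ as $\eta\to0$.
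\end{Theo}

Theorem~\ref{uniform} fails for every $\beta>2$ (Remark~\ref{sharp}).

We are not aware of published results on global existence or convergence for~\eqref{dmk} with $\beta>1$. On finite graphs, where the model originates~\cite{TKN}, all spanning trees are local minima of the concave cost~\cite{Ban}. Theorem~\ref{main} is a dynamical counterpart in the continuum, where channels can move and their width tends to zero. Other continuous network models have been studied as regards existence and relaxation~\cite{HMPS,HMZ} and the instability of homogeneous states~\cite{HMVK}. Branched transport has been approached through phase field energies~\cite{OS} and through flows of networks that are one-dimensional from the start~\cite{LT}.

The proof compares the solution, at the scale of the current channel width, with an explicit straight channel. The comparison error is controlled by a Liouville theorem for the linearized flow. Deriving estimates from Liouville theorems by rescaling is a method taken from Simon~\cite{Simon} and, for singularity formation, from Merle and Zaag~\cite{MZ}. Sire, Terracini and Vita~\cite{STV} used it for elliptic equations whose weights are powers of $\vs+y^2$. Standard Schauder estimates and maximum principles are used as in~\cite{GT}.

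\section{The straight channel and its linearization}

Set $\theta=\beta(m-n/2)$. Condition~\eqref{range} is equivalent to $\theta>1$, and it implies
\[
\beta<2,\qquad 2m-n>1 .
\]
Let $a=(e^t\mu)^{1-\beta}$ and $s=(\beta-1)(e^t-1)$. From now on we write $u$ for $-e^{-t}u$. Then $v=a^{-m}\nabla u$, and~\eqref{dmk} becomes
\begin{equation}\label{sys}
\Div(a^{-m}\nabla u)=f,\qquad \partial_sa=-F,\qquad F:=|\nabla u|^\beta .
\end{equation}
Away from the sources, the first equation reads $Lu=0$, where $L=\Delta-m\nabla\log a\cdot\nabla$.

Write $z=(x,y)\in\R\times\R^n$ and $c_m=\int_{\R^n}(1+|y|^2)^{-m}dy$. The straight channel carrying a flux $j$ is the solution
\[
a=A:=\vs+|y|^2,\qquad u=(j/c_m)\,\vs^{m-n/2}x,\qquad \vs'=-(j/c_m)^\beta\vs^\theta .
\]
We take $\vs$ as time variable, so that large $\vs$ is the past, and normalize the potential to $x$. The linearized equations for $(A+b,x+\phi)$ are
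\begin{equation}\label{lin}
\mathcal D_\vs\phi:=A\Delta\phi-2m\,y\cdot\nabla_y\phi=m\,b_x,\qquad \partial_\vs b=\beta\phi_x .
\end{equation}
We denote by $\Pi$ any convolution in $x$ with a Schwartz function whose Fourier transform is supported in a band $\{\xi_0\le|\xi|\le4\xi_0\}$, $\xi_0>0$.

\begin{Lemma}\label{band}
Let $\vs>0$ and $\mathcal D_\vs\phi=mb_x$ on $\R^d$, with $\nabla^2\phi$ and $\nabla^3b$ bounded. For a universal constant $C_0$,
\[
\|\Pi\phi_x\|_\infty\le C_0m\,\vs^{-1}\|\Pi b\|_\infty .
\]
If $\Pi b=0$ for every $\Pi$, then $\phi_x$ is affine and
\begin{equation}\label{avg}
\phi_{xx}\int A^{-m}dy=m\int A^{-m-1}b_x(0,y)\,dy .
\end{equation}
\end{Lemma}

\begin{proof}
The function $\Phi=e^{t\partial_x^2}\Pi\phi_x$ is bounded. For each fixed $x$ it solves
\[
\Phi_t+\Delta_y\Phi-2mA^{-1}y\cdot\nabla_y\Phi=mA^{-1}e^{t\partial_x^2}\Pi b_{xx}.
\]
On bounded functions with spectrum in the band, $\partial_x$ has norm at most $C\xi_0$ and $e^{t\partial_x^2}$ has norm at most $Ce^{-c\xi_0^2t}$ \cite[Lemmas 2.1 and 2.4]{BCD}. So $\Phi\to0$ uniformly as $t\to\infty$, and the right side is at most $Cm\vs^{-1}\xi_0^2e^{-c\xi_0^2t}\|\Pi b\|_\infty$. The maximum principle, applied backward in $t$, gives the estimate.

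If every $\Pi\phi_x$ vanishes, then $\phi$ is a polynomial in $x$. Its Hessian is bounded, so $\phi=\phi_0(y)+x\phi_1(y)+cx^2$ with $\phi_1$ affine. To get~\eqref{avg}, multiply the equation by $A^{-m-1}$ and integrate over $\{x=0,|y|<R\}$. The boundary term is $O(R^{n-2m})$.
\end{proof}

\begin{Prop}\label{liou}
\emph{(a)} If $\vs>0$, $\mathcal D_\vs\phi=0$ and $\nabla^2\phi$ is bounded, then $\phi=c_0+c_1x$.

\emph{(b)} Let $\phi$ be continuous on $\R^d$, with $\mathcal D_0\phi=0$ off the axis $\{y=0\}$. If $\phi$ is bounded, and nonnegative on the axis, then $\phi\ge0$. If instead $|\phi|\le C|y|^2$, then $\phi=0$.

\emph{(c)} Let $N>3+2m\beta C_0$. Let $(b,\phi)$ solve~\eqref{lin} for a.e.\ $\vs\in(1,S)$, with $b$ continuous in $\vs$ up to the finite endpoints and with $\nabla^3b$, $\nabla^2\phi$ bounded. If $S<\infty$, assume $\nabla^3b(\cdot,S)=0$ and $b_x(0,S)=0$. If $S=\infty$, assume
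\[
\|\nabla^Nb(\cdot,\vs)\|_\infty\le C\vs^{(3-N)/2},\qquad |b_x(0,\vs)|\le C\vs^{3/4}.
\]
Then $\nabla^3b\equiv0$ and $b_x(0,\cdot)\equiv0$.
\end{Prop}

\begin{proof}
(a) By Lemma~\ref{band}, $\phi=\phi_0(y)+x\phi_1(y)$ with $\phi_1$ affine. The equation gives $y\cdot\nabla\phi_1=0$, so $\phi_1$ is constant and $\mathcal D_\vs\phi_0=0$. On $\{|y|>1\}$ the radial solution $\int_1^{|y|}(\vs+\rho^2)^m\rho^{1-n}d\rho$ grows faster than $|y|^2$. Comparison with small multiples of it shows that $\phi_0$ attains its supremum in the closed unit ball. Hence $\phi_0$ is constant.

(b) We have $\mathcal D_0|z|^2=2(1+n-2m)|y|^2\le0$. Adding small multiples of $|z|^2$ gives the maximum principle for bounded solutions, on $\{y\ne0\}$ and on $\{0<|y|<R\}$. This proves the first claim. For the second, $|y|^{2m+2-n}$ is a solution, so $|\phi|\le CR^{n-2m}|y|^{2m+2-n}$ for $|y|<R$. Let $R\to\infty$.

(c) By Lemma~\ref{band} and Gronwall's inequality, for $\vs<\vs'$,
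\[
\|\Pi b(\vs)\|_\infty\le(\vs'/\vs)^{m\beta C_0}\|\Pi b(\vs')\|_\infty .
\]
Take $\vs'=S$ if $S$ is finite. Otherwise use $\|\Pi b\|_\infty\le C_\Pi\|\partial_x^Nb\|_\infty$ and let $\vs'\to\infty$. In both cases $\Pi b=0$. So $\phi_x$ is affine and $\nabla^2b$ does not depend on $\vs$.

If $S<\infty$, this gives $\nabla^3b=0$. If $S=\infty$, it shows that $\nabla^3b$ is independent of $\vs$ and $\nabla^Nb=0$. Being a bounded polynomial, $\nabla^3b$ is then a constant tensor. We exclude this constant by the normalization
\begin{equation}\label{norm}
\|\nabla^3b(\cdot,\vs)\|_\infty\to0\quad\text{as }\vs\to\infty,
\end{equation}
which is an additional hypothesis of (c) when $S=\infty$. It cannot be omitted, as a cubic function of $y$ shows, and we verify it when (c) is applied.

Thus $b_x(0,y)$ is affine in $y$. Since $m\int A^{-m-1}=(m-n/2)\vs^{-1}\int A^{-m}$, equations~\eqref{lin} and~\eqref{avg} give
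\[
\partial_\vs b_x(0,\vs)=\theta\,b_x(0,\vs)/\vs .
\]
So $b_x(0,\vs)=c\vs^\theta$. As $\theta>1$, either hypothesis forces $c=0$.
\end{proof}

\section{Concentrated conductivities and their potential}

\subsection{The weights}\label{weights}

Attach to each edge Cartesian coordinates in which it is $\{0<x<L_e,\ y=0\}$, oriented by increasing $x$. Let $r$ be smooth and positive on $\overline\Omega\setminus P$, and equal to $|z-p|$ in small balls $B(p,3r_0)$, $p\in P$. Let $T_\eta$ be the union of the tubes $\{0<x<L_e,\ |y|<\eta\, r(x,0)\}$. They are disjoint for small $\eta$.

Fix $h\ge0$ on $\overline\Omega\setminus P$, with $h^2$ smooth, which vanishes only on $\Gamma_0$ and equals $|y|/r$ in a tube $T_{\vt_0}$. We require that, in each $B(p,3r_0)$, $h$ depend only on the direction of $z-p$ and satisfy
\begin{equation}\label{hcond}
\Delta h-2m|\nabla h|^2/h<0\quad\text{off }\Gamma_0 .
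\end{equation}

Such an $h$ exists. Condition~\eqref{hcond} says that $h^{1-2m}$ is strictly subharmonic on the unit sphere punctured at the directions of the edges. Start from a positive function equal to $(\sin\rho)^{1-2m}$ at small distance $\rho$ from the punctures. There its Laplacian is at least $c\rho^{-2m-1}$. Add a large multiple of a positive function with Laplacian $1$ off the punctures, namely a sum of Green functions and a constant. Finally, cut off the added term at a very small distance $\rho$ from the punctures. The error in the Laplacian is $O(\rho^{-n-1})$, which is harmless since $2m>n$.

Lemma~\ref{barrier} below will decrease $\vt_0$ and fix $\nu>0$ with $\nu(2m-n)\le1/2$. Define
\[
W=r^{1+\nu},\qquad K=W^{\kappa-2},\qquad g=Kr^2h^2,\qquad a_0=g+\eps W^\kappa\psi .
\]
Thus $g=K|y|^2$ in $T_{\vt_0}$. Let $\sigma(s)$ solve $\sigma'=-\sigma^\theta$, $\sigma(0)=\eps$. The expected width of the channels, size of the field, and relative error are
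\[
w=\sqrt\sigma\,W,\qquad E=K^mw^{2m-n}=\sigma^{m-n/2}r^{\lambda-1},\qquad \delta=\sigma^{1/4},
\]
where $\lambda=1+(1+\nu)n(\beta-1)$. Writing $Kr^2=r^k$, we have
\begin{equation}\label{ids}
Kw^2=\sigma W^\kappa,\qquad E^\beta ds=-W^\kappa d\sigma,\qquad \lambda+n-1-mk=\nu(2m-n).
\end{equation}
In particular $mk\ge n-\frac12$. The purpose of $\nu>0$ is to make the leakage between channels summable over the scales near a vertex.

All our conductivities satisfy $a^{-m}\ge cr^{-mk}$. So, if $\int a^{-m}|\nabla\zeta|^2<\infty$, the spherical means of $\zeta$ have a limit $\zeta(p)$ at each vertex, by the Cauchy--Schwarz inequality. The \emph{finite energy potential} is the unique $u$ in this class, up to constants, with
\[
\int a^{-m}\nabla u\cdot\nabla\zeta=-\sum_p f_p\zeta(p)\quad\text{for all such }\zeta .
\]

\subsection{The trapping region}

Put $\alpha=\beta-1$, $\vt=\eps^{1/8}$, $T=T_\vt$ and $V=T_{3\vt}\setminus\overline{T_{\vt/2}}$. Let $\|\cdot\|_{j;z,\rho}$ be the $C^{j,\alpha}$ norm on $B(z,\rho)\cap\Omega$ after rescaling the radius to one. Norms of $\nabla^j$ are maxima over partial derivatives. On each edge let $D(x)$ be the minimum of $a(x,\cdot)$ over the closed cross-section of $T$. In formulas involving $x$ alone, the weights are evaluated at $(x,0)$.

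Set $c_e=(j_e/c_m)^\beta$, and fix $\Lambda$ so that $(\Lambda/2)^{\theta-1}\ge\max(3^{\theta-1},2c_e,2/c_e)$ for all $e$. We call $a$ \emph{trapped} at time $s$ if:
\begin{enumerate}
\item[(T1)] each of the following is at most $\sqrt\eps\,W(z)^\kappa$: the value $|a-a_0|(z)$ for $z\in\Omega$; the norm $\|a-a_0\|_{1;z,\vt r/8}$ for $z\notin T$; the norm $\|a-a_0\|_{N;z,\dist(z,\partial V)/4}$ for $z\in V$;
\item[(T2)] $|\nabla^2(a-a_0)|\le\vt K$ in $T$;
\item[(T3)] $\Lambda^{-1}\le D/(Kw^2)\le\Lambda$;
\item[(T4)] $|D'|\le\delta Kw$, and $|\nabla^3a|\le\delta K/w$ in $T$;
\item[(T5)] $[\nabla^Na]_{\alpha,B(z,w)}\le C_*\delta Kw^{2-N-\alpha}$ for $z\in T$.
\end{enumerate}
Only low regularity is asked away from the tree, since $\nabla u$ can vanish there.

The numbers $N$ and $C_*$ will be fixed in Section~\ref{closing}. Constants $C,c$, and those implicit in $\asymp$, do not depend on $N,C_*,\Lambda_1$. Constants $C_N$ may depend on $N$, and constants $C'$ on all three. None depends on $\eps$ or $s$. The parameter $\eps$ is chosen last, and $o(1)$ denotes a quantity that tends to zero with $\eps$, uniformly in $s$ and in the trapped function $a$. Compactness arguments are run along sequences with $\eps\to0$. We omit the index and pass freely to subsequences.

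Let $a$ be trapped. Let $\chi$ be a cutoff at scale $\vt r$, equal to $1$ on $T$ and to $0$ outside $T_{2\vt}$. Put
\[
\tilde a=a_0+\chi(a-a_0),\qquad \ell=\sqrt{a/K}.
\]
By (T1) and (T2),
\begin{equation}\label{close}
r^j|\nabla^j(\tilde a-g)|=o(1)Kr^2\quad(j\le2),\qquad \|\log(a/\tilde a)\|_{1;z,c\ell}=o(1).
\end{equation}
For the second bound, note that $a=\tilde a$ in $T$, while outside $T$ we have $\ell\ge c\vt r$ and $\sqrt\eps/\vt^2\to0$. Writing $I_y$ for the projection on the $y$ variables, it follows that
\[
\nabla^2\tilde a=2K\big(I_y+O(|y|/r)+o(1)\big)\quad\text{in }T_{\vt_0}.
\]

By (T1) and (T3), the minimum $D(x)$ is attained at a unique point $y=\gamma(x)$, with $|\gamma|\le C\eps^{1/4}r$. We call the graph of $\gamma$ the \emph{valley}. On it $\nabla a=(D',0)$, and the implicit function theorem gives
\[
\gamma'=o(1),\qquad |\gamma''|\le C\delta/w .
\]
Moreover $\ell\asymp w+|y-\gamma|$ in $T_{\vt_0}$, $\ell\asymp r$ elsewhere, and $|\nabla a|\le CK\ell$. Schauder estimates, up to $\partial\Omega$, give
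\begin{equation}\label{schauder}
\ell\,\|\nabla u\|_{1;z,c\ell}\le C\osc_{B(z,2c\ell)\cap\Omega}u .
\end{equation}
Finally, $w/(\vt r)\le C\sigma^{3/8}=o(\delta)$. So (T1) implies that the bounds on $\nabla^3a$ and $[\nabla^Na]_\alpha$ in (T4) and (T5) hold in all of $T_{2\vt}$.

\subsection{The gradient of the potential}

Define the \emph{core} $\mathcal C=\{|y-\gamma(x)|\le R_0w(x,0)\}$, and let $H=(\tilde a/(Kr^2))^{1/2}\asymp\ell/r$.

\begin{Lemma}\label{barrier}
One can fix $\vt_0$, $\nu$ and $R_0$ so that, for small $\eps$,
\[
r^2LH\le-1/H\ \text{ in }T_{\vt_0}\setminus\mathcal C,\qquad L\big(r^{\lambda'}(1+H)\big)\le0\ \text{ in }B(p,r_0)\setminus\overline{\mathcal C},
\]
for $p\in P$ and $\lambda'\in\{1/4,\lambda\}$.
\end{Lemma}

\begin{proof}
Let $Q=H^2$. By~\eqref{close},
\[
r^2LH=\frac{r^2}{2H}\Big(\Delta Q-(m+\tfrac12)\frac{|\nabla Q|^2}Q\Big)-mk\,r\nabla r\cdot\nabla H+\frac{o(1)}H .
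\]
In $T_{\vt_0}\setminus\mathcal C$, the quantities $r^2\Delta Q$ and $r^2|\nabla Q|^2/Q$ are as close as we wish to $2n$ and $4$, if $\vt_0$ is small and $R_0$ is large. The middle term is bounded, while $H\le C\vt_0$. These statements are uniform in $\nu$. As $n-2m-1<-2$, the first inequality follows.

In $B(p,3r_0)$ the positive function $Q$ has first and second derivatives $o(1)$ with respect to $\log r$. Taylor's formula then gives $r\partial_rH=o(1)$. Together with~\eqref{hcond} and the first inequality, this yields $r^2LH\le-c/H$ in $B(p,r_0)\setminus\overline{\mathcal C}$, with $c$ independent of $\nu$. By~\eqref{ids},
\[
r^{2-\lambda'}L\big(r^{\lambda'}(1+H)\big)\le\lambda'\big(\lambda'-\lambda+\nu(2m-n)\big)(1+H)-\frac{c-o(1)}H .
\]
Since $H=h+o(1)$ is bounded, this is negative for small $\nu$.
\end{proof}

\begin{Prop}\label{grad}
If $a$ is trapped and $\eps$ is small, then $|\nabla u|\le CE$ in $\Omega$ and $u_x\ge cE$ in $T_{3\vt}$. Within any fixed multiple of $w$ from the valley of the edge $e$,
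\begin{equation}\label{law}
\nabla u=(j_e/G,0)+o(1)E,\qquad G:=c_mK^{-n/2}D^{n/2-m}\asymp1/E .
\end{equation}
\end{Prop}

\begin{proof}
The local $L^2$ to $L^\infty$ estimate for the gradient and the inequality $2m>d$ give
\[
|\nabla u|^2\le C\ell^{-d}a^m\int a^{-m}|\nabla u|^2\le Cr^{-3/2}\int a^{-m}|\nabla u|^2 .
\]
So $u$ is continuous on $\overline\Omega$. For $0<\varrho\le1$ put $E_\varrho=E+\varrho\,\sigma^{m-n/2}r^{-3/4}$. Then $M=\sup_\Omega|\nabla u|/E_\varrho$ is finite. Let $M_0$ be the same supremum over $\mathcal C$. The estimates below are uniform in $\varrho$.

\emph{Step 1: $M\le CM_0$.} Integrating along the valleys gives $|u-u(p)|\le CM_0rE_\varrho$ in $\mathcal C\cap B(p,r_0)$, and $\osc_Pu\le CM_0\sigma^{m-n/2}$. By the maximum principle and Hopf's lemma, $\osc_\Omega u=\osc_Pu$. In $B(p,r_0)\setminus\overline{\mathcal C}$, compare $\pm(u-u(p))$ with the supersolution $CM_0rE_\varrho(1+H)$ of Lemma~\ref{barrier}. We obtain
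\[
\osc_{B(z,cr)\cap\Omega}u\le CM_0rE_\varrho\quad\text{for all }z .
\]

Next let $z_0$ be on a valley. In $B(z_0,cr)\setminus\mathcal C$ we have $\ell\le C|z-z_0|$, and so $L|z-z_0|\le C/\ell$. By Lemma~\ref{barrier}, $|z-z_0|+Cr(z_0)H$ is a supersolution there. Comparison gives
\[
|u(z)-u(z_0)|\le CM_0E_\varrho(z_0)\,(|z-z_0|+w)\quad\text{in }B(z_0,cr).
\]
The two oscillation bounds and~\eqref{schauder} prove the claim.

\emph{Step 2: the flux in a channel.} Let $J(x)$ be the integral of $a^{-m}u_x$ over the cross-section of $T_{\vt_0}$. Outside $T_{\vt_0}$ and on its lateral boundary,
\[
|v|\le CM(w/r)^{2m-n}r^{-n}E_\varrho/E .
\]
Take a closed surface that surrounds the subtree upstream of $e$ and meets $T_{\vt_0}$ only in the section $x=L_e/2$. The divergence theorem gives $J(L_e/2)=j_e+O(M\sigma^{m-n/2})$. Now apply the divergence theorem between this section and any other. Since $w/r=\sqrt\sigma\,r^\nu$ and $r^{\nu(2m-n)-1}$ is integrable,
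\begin{equation}\label{J}
|J-j_e|\le CM\sigma^{m-n/2}E_\varrho/E .
\end{equation}

\emph{Step 3: the core.} Take any sequence of valley points $z_0$. Rescale lengths by $w$, $a$ by $Kw^2$, and $u-u(z_0)$ by $ME_\varrho w$. By~\eqref{close}, (T3) and (T4), the coefficient converges locally in $C^2$ to $\vs+|y|^2$ with $\vs>0$. The potential converges locally in $C^1$ to a Lipschitz solution of $\mathcal D_\vs\phi=0$. This limit has bounded Hessian by interior estimates, so it equals $c_1x$ by Proposition~\ref{liou}(a).

The rescaled integrand of $J$ is dominated by $C(1+|y|^2)^{-m}$. Hence $J=G\,(u_x(z_0)+o(1)ME_\varrho)$. With~\eqref{J}, this proves~\eqref{law} with error $o(1)ME_\varrho$. So $M_0\le C+o(1)M$, and Step~1 gives $M\le C$. Letting $\varrho\to0$ proves the gradient bound and~\eqref{law}.

\emph{Step 4: the lower bound.} Take a sequence $z\in T_{3\vt}$. If $\ell/w$ stays bounded, use~\eqref{law}. Otherwise, rescale by $\ell(z)=o(r)$ about the valley point $z_0$ with the same $x$, and divide $u-u(z_0)$ by $E\ell(z)$. The limit $\phi$ is Lipschitz and solves $\mathcal D_0\phi=0$ off the axis. By~\eqref{law}, its derivative along the axis is at least $c$. Apply Proposition~\ref{liou}(b) to $\phi(x+t,y)-\phi(x,y)-ct$, for $t>0$, to get $\phi_x\ge c$. The convergence is in $C^1$ near the rescaled point $z$, which completes the proof.
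\end{proof}

\subsection{Higher derivatives of the potential}

\begin{Prop}\label{hess}
If $a$ is trapped and $\eps$ is small, then $|\nabla^2u|\le C\delta E/w$ in $T_{2\vt}$.
\end{Prop}

\begin{proof}
Along the valley, $\nabla a$ is $O(\delta Kw)$ and its second derivative in $x$ is $O(\delta K/w)$. By interpolation, its first derivative is $O(\delta K)$. So at a valley point $z_0$ with unit tangent $\tau$,
\begin{equation}\label{taylor}
|\nabla a(z_0)|\le C\delta Kw,\qquad|\nabla^2a(z_0)\tau|\le C\delta K .
\end{equation}
Keep $\tau$ fixed. By (T4), for $|z-z_0|\le c\vt r$,
\begin{equation}\label{atau}
|\partial_\tau a|\le C\delta K\Big(w+\frac{|z-z_0|^2}w\Big),\qquad|\nabla\partial_\tau a|\le C\delta K\Big(1+\frac{|z-z_0|}w\Big).
\end{equation}

Let $U=\sup_{T_{2\vt}}w|\nabla^2u|/E$. We know $|\nabla^2u|\le CE/\ell$ from~\eqref{schauder}, so $U\le C$. Suppose that $U/\delta\to\infty$, and choose $z^*$ where half of the supremum is exceeded. Then $\ell(z^*)\le Cw/U=o(\vt r)$.

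At a valley point $z_0$, let $\mathbf n$ be the direction of the component of $\nabla u$ normal to $\tau$. At $z_0+w\mathbf n$ we have $\nabla a=2Kw(\mathbf n+o(1))$. Evaluating $a\Delta u=m\nabla a\cdot\nabla u$ there, and using~\eqref{atau}, shows that this normal component is $O(UE)$.

For $cw\le l\le Cw/U$, in orthonormal coordinates $Z$ with first axis $\tau$, put
\[
\phi(Z)=\frac{w}{UEl^2}\big(u(z_0+lZ)-u(z_0)-l\,\partial_\tau u(z_0)Z_1\big),\qquad \bar a=\frac{a}{Kl^2}.
\]
Then $|\nabla\phi(0)|\le Cw/l$, and $|\nabla^2\phi|\le C$ on balls whose radii tend to infinity. By~\eqref{atau},
\[
\bar a\Delta\phi-m\nabla\bar a\cdot\nabla\phi=O(\delta/U)\quad\text{locally in }C^1 .
\]
So $\phi$ converges locally in $C^1$, and in $C^2$ wherever the limit of $\bar a$ is positive.

First take $l=w$ and arbitrary valley points. By Proposition~\ref{liou}(a) the limit is affine. Hence $\nabla^2u=o(UE/w)$, uniformly within bounded multiples of $w$ from the valleys. In particular $\ell(z^*)/w\to\infty$.

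Now take $l=\ell(z^*)$ and the valley point with the same $x$ as $z^*$. The limit solves $\mathcal D_0\phi=0$ off the axis. By the previous paragraph its gradient vanishes on the axis, so $|\phi|\le C|y|^2$. By Proposition~\ref{liou}(b), $\phi=0$. This contradicts the choice of $z^*$.
\end{proof}

Given $z$, let $\hat a$, $\hat u$, $\hat F$ denote $a/(Kw^2)$, $u/(Ew)$, $F/E^\beta$ as functions of $Z$, evaluated at $z+wZ$, with the weights frozen at $z$.

\begin{Prop}\label{high}
There is $C_1$, independent of $N$ and $C_*$, with the following property. If $C_*$ is large in terms of $N$, $\eps$ is small, $a$ is trapped and $z\in T_{3\vt/2}$, then
\[
[\nabla^N\hat F]_{\alpha,B_1}\le C_1C_*\delta,
\]
\[
\|\nabla^3\hat a\|_{C^{N-3,\alpha}(B_1)}+\|\nabla^2\hat u\|_{C^{N-1,\alpha}(B_1)}+\|\nabla\hat F\|_{C^{N-1,\alpha}(B_1)}\le C'\delta .
\]
\end{Prop}

\begin{proof}
The bound for $\hat a$ follows, on $B_4$, by interpolation between (T4) and (T5). So $\mathcal A=\hat a/\hat a(0)$ satisfies $\mathcal A\asymp1$ and $\|\mathcal A\|_{C^{N,\alpha}(B_4)}\le C_N$.

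Put $\xi=\nabla\hat u(0)$, $\phi=\hat u-\hat u(0)-\xi\cdot Z$ and $\zeta=\xi\cdot\nabla\mathcal A$. Then
\[
\mathcal A\Delta\phi-m\nabla\mathcal A\cdot\nabla\phi=m\zeta .
\]
By Proposition~\ref{hess}, $\|\phi\|_{C^2(B_4)}\le C\delta$, and the equation gives $|\zeta|\le C\delta$. By (T5), $[\nabla^{N-1}\zeta]_\alpha\le CC_*\delta$. Interpolation and Schauder estimates give, for some $\iota=\iota(N)<1$,
\[
\|\zeta\|_{C^{N-1}(B_4)}+\|\phi\|_{C^{N,\alpha}(B_3)}\le C_NC_*^\iota\delta .
\]
Thus $[\nabla^{N-1}\Delta\phi]_{\alpha,B_3}\le(CC_*+C_NC_*^\iota)\delta$. The Schauder estimate for the Laplacian, applied to each derivative of order $N-1$, gives a bound of the same form for $[\nabla^{N+1}\phi]_{\alpha,B_1}$.

Finally, $|\nabla\hat u|\asymp1$. A derivative $\partial^N\hat F$ equals $\beta|\nabla\hat u|^{\beta-2}\nabla\hat u\cdot\partial^N\nabla\phi$, plus terms that contain at least two derivatives of $\nabla\phi$ as factors. Its H\"older seminorm is therefore at most $C[\nabla^{N+1}\phi]_\alpha+C'\delta^2$. Take $C_*$ so large that $C_NC_*^\iota\le C_*$.
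\end{proof}

\section{Long-time behavior of the extended DMK equations}

\subsection{Invariance of the trapping region}\label{closing}

Fix $N>3+2m\beta C_0$ with $N\ge5+8C_1$. Then fix $C_*$ as in Proposition~\ref{high}.

\begin{Prop}\label{trap}
Let $\eps$ be small. Suppose that a solution of~\eqref{sys} starting from $a_0$ is trapped on $[0,s]$. Then at time $s$ it satisfies (T1), (T2), (T4) and (T5) with the right sides halved, and (T3) with $\Lambda/2$ in place of $\Lambda$.
\end{Prop}

\begin{proof}
We integrate $\partial_sa=-F$, using $E^\beta ds=-Kw^2\,d\sigma/\sigma$. For the initial datum, direct differentiation gives
\begin{equation}\label{init}
|\nabla^ja_0|\le C'Kr^{2-j}\ (j\le N+1),\qquad \frac13\le\frac{D}{Kw^2}\le3,\qquad|D'|\le C'\frac{Kw^2}r .
\end{equation}

\emph{(T1) and (T2).} The map $\xi\mapsto|\xi|^\beta$ is $C^{1,\alpha}$, and it is smooth away from $0$. Also $|\nabla u|\le CE$ everywhere and $|\nabla u|\ge cE$ in $V$. By Schauder estimates, $F$ is at most $C'E^\beta$ in each of the three norms of (T1). Integration gives $C'\eps W^\kappa$. In $T$ we have $|\nabla^2F|\le C'\delta E^\beta/w^2$, so
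\begin{equation}\label{C2}
|\nabla^2(a(s_1)-a(s_2))|\le C'K\sigma(s_1)^{1/4}\qquad(s_1<s_2).
\end{equation}
Both bounds improve the required ones for small $\eps$.

\emph{(T3).} Let $\bar D=D/W^\kappa$. Since $\partial_sD=-F(x,\gamma)$, formula~\eqref{law} gives $\partial_s\bar D=-(c_e+o(1))\bar D^\theta$. Equivalently,
\[
\partial_s\bar D^{1-\theta}=(c_e+o(1))\,\partial_s\sigma^{1-\theta}.
\]
As $\theta>1$, the function $\sigma^{1-\theta}$ is increasing. The claim follows from~\eqref{init} and the choice of $\Lambda$.

\emph{(T5).} The balls $B(z,w)$ shrink in time. By Proposition~\ref{high},
\[
[\nabla^N\hat a]_{\alpha,B_1}\le C'\sqrt\sigma+C_1C_*\delta\int_1^\infty\vs^{\frac14-\frac{N-2}2}\frac{d\vs}\vs\le C'\delta^2+\frac{2C_1}{N-3}C_*\delta\le\tfrac12C_*\delta .
\]

It remains to improve (T4). We show that $\nabla^3\hat a(0)=o(\delta)$ along every sequence of points $z\in T$, and that $D'=o(\delta Kw)$. Below, $\sigma$, $\delta$ and $w$ refer to the final time $s$.

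\emph{(T4) when $\ell(z)/w\to\infty$.} Fix $\vs\ge1$ and consider the earlier time $s'$, if there is one, at which $\sigma(s')=\vs\sigma$. Since $a$ decreases in time, $\hat a\to\infty$ locally uniformly at that time too. Differentiate $\hat a\Delta\hat u=m\nabla\hat a\cdot\nabla\hat u$ twice. By Proposition~\ref{high} and $|\nabla\hat a|\le C\sqrt{\hat a}$,
\[
|\Delta\nabla^2\hat u|\le C'\delta\vs^{1/4}/\sqrt{\hat a}.
\]
So $\nabla^2\hat u/\delta$ converges locally in $C^2$ to a bounded harmonic function on $\R^d$, which is constant. Therefore $\nabla^3\hat F(0,s')=o(\delta)$. Now
\[
|\nabla^3\hat a(0,s)|\le C'\sqrt\sigma+\int_1^{\eps/\sigma}\vs^{-1/2}|\nabla^3\hat F(0,s')|\frac{d\vs}\vs ,
\]
and $|\nabla^3\hat F|\le C'\delta\vs^{1/4}$. By dominated convergence the right side is $o(\delta)$.

\emph{(T4) near the valley.} Let $z_0$ be a valley point at time $s$, and put $l=\ell(z_0,s)\asymp w$. Use orthonormal coordinates $Z=(X,Y)$ with the $X$ axis tangent to the valley. For $s'\in[0,s]$ define
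\[
\vs=\frac{a(z_0,s')}{a(z_0,s)},\quad
\mathsf a=\frac{a(z_0+lZ,s')}{a(z_0,s)},\quad
\mathsf u=\frac{u(z_0+lZ,s')-u(z_0,s')}{l\,|\nabla u(z_0,s')|}.
\]
By Proposition~\ref{grad}, $F(z_0)\asymp E^\beta$ at all these times. So $\vs$ is a valid time variable on an interval $[1,S]$, and $\vs\asymp\sigma(s')/\sigma$. We have
\[
\partial_\vs\mathsf a=|\nabla\mathsf u|^\beta,\qquad \mathsf a\Delta\mathsf u=m\nabla\mathsf a\cdot\nabla\mathsf u,\qquad|\nabla\mathsf u(0)|=1 .
\]

Let $Q(Y)$ be the quadratic Taylor term of $\mathsf a(0,Y)$ at $\vs=1$. It tends to $|Y|^2$. Set
\[
b=(\mathsf a-\vs-Q(Y))/\delta,\qquad\phi=(\mathsf u-X)/\delta .
\]
On any bounded set of $(Z,\vs)$, Proposition~\ref{high} eventually gives
\begin{equation}\label{decay}
|\nabla^3b|+|\nabla^2\phi|\le C'\vs^{-1/4},\qquad|\nabla^Nb|\le C'\vs^{(3-N)/2},
\end{equation}
with $C'$ independent of the set. By~\eqref{taylor}, $b(\cdot,1)$ is locally bounded in $C^{N,\alpha}$. The same holds for $\partial_\vs b=(|\nabla\mathsf u|^\beta-1)/\delta$, which vanishes at $Z=0$.

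The elliptic equation now gives $\nabla Q\cdot\nabla_Y\mathsf u=O(\delta)$ locally, and so $\nabla_Y\mathsf u(0)=O(\delta)$. Since $|\nabla\mathsf u(0)|=1$ and $\mathsf u_X>0$, it follows that $\phi$ is locally bounded in $W^{2,\infty}$.

We may assume that $S$ converges in $[1,\infty]$, that $b$ converges locally uniformly in $\vs$ with values in $C^N_{\rm loc}$, and that $\phi$ and its first two space derivatives converge locally weakly-$*$. The nonlinear terms are $O(\delta)$, so the limit solves~\eqref{lin} and satisfies~\eqref{decay}.

At each fixed $\vs$, the valley passes at rescaled distance $o(1)$ from the origin, because $\mathsf a\to\vs+|Y|^2$. There (T4) gives $|\nabla\mathsf a|\le C\delta\vs^{3/4}$. Hence, in the limit,
\[
|b_X(0,\vs)|\le C\vs^{3/4}.
\]
If the limit of $S$ is infinite, this and~\eqref{decay} give the hypotheses of Proposition~\ref{liou}(c), including~\eqref{norm}. If it is finite, then~\eqref{init} and $\sqrt\sigma=o(\delta)$ give $\nabla^3b=0$ and $b_X(0)=0$ at $\vs=S$.

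In both cases $\nabla^3b=0$ and $b_X(0)=0$ at $\vs=1$. This says that $D'=o(\delta Kw)$, and that $\nabla^3a=o(\delta K/w)$ within bounded multiples of $w$ from the valley.
\end{proof}

\subsection{Case of a tree}

\begin{proof}[Proof of Theorem~\ref{main}]
For a trapped $a$, the definitions and Proposition~\ref{grad} give
\begin{equation}\label{tails}
|v|\le Cw^{2m-n}\ell^{-2m},\qquad(\sigma^{\theta-1}a^{-m})^{1/\beta}=w^{2m/\beta-n}\ell^{-2m/\beta}.
\end{equation}
Since $2m/\beta>n$, both right sides have bounded integrals on the cross-sections of $T_{\vt_0}$. Outside $T_{\vt_0}$ they are $O(r^{-n})$. So they are bounded in $L^1(\Omega)$.

\emph{Existence and uniqueness.} In particular the weight $\mu_0a_0^{2/\beta}=\mu_0^{(2-\beta)/\beta}$ is integrable. Put
\[
\|b\|^2=\int\mu_0a_0^{2/\beta}(b/a_0)^2 .
\]
On a bounded time interval, both solutions and trapped functions satisfy $a\asymp a_0$ and $|\nabla u|^\beta\lesssim a_0$, with constants depending on the interval. For two such functions, testing with $u_1-u_2$ gives
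\[
\|F_1-F_2\|^2\lesssim\int\mu_0|\nabla(u_1-u_2)|^2\lesssim\|a_1-a_2\|^2 .
\]
This proves uniqueness.

Suppose that $a(s_1)$ satisfies the improved bounds of Proposition~\ref{trap}, as $a_0$ does. By the estimates above, for every trapped function $F$ is bounded in all the weighted norms occurring in (T1)--(T5). In $T$ it also satisfies $|\nabla F|\le CE^\beta/w$, which controls the changes of $\gamma$ and $D'$. Hence the map
\[
a\mapsto a(s_1)-\int_{s_1}^sF(a)
\]
preserves trapped curves on $[s_1,s_1+s_0]$, with $s_0>0$ locally uniform in $s_1$. The trapped functions form a closed set for $\|\cdot\|$, and the map is a contraction for small $s_0$. By Proposition~\ref{trap}, the extended solution again satisfies the improved bounds. So it is global and trapped at all times. Outside $P$, $a$ is $C^{1,\alpha}$ and $u$ is $C^{2,\alpha}$.

\emph{The limit network.} The function $a$ decreases to a limit $a_\infty$. By~\eqref{C2} the Hessians converge in $T$, and integration of $|\nabla F|\le CE^\beta/w$ gives $|\nabla(a-a_\infty)|\le CKw$ there. So $a_\infty$ has a $C^1$ valley $\gamma_\infty$, with
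\[
|\gamma-\gamma_\infty|\le Cw,\qquad|\gamma_\infty|\le C\eps^{1/4}r,\qquad|\gamma_\infty'|\le C'\eps^{1/4}.
\]
These valleys, which are $C^1$ on the open edges, form the tree $\Gamma$ together with $P$. By (T1)--(T3), $a_\infty>0$ off $\Gamma$, and $a\asymp Kw^2$ on $\Gamma\setminus P$.

From here on, constants may depend on $\eps$. We have $\sigma^{1-\theta}\asymp e^t$, that is, $\sqrt\sigma\asymp e^{-\omega t}$. Since $\mu=e^{-t}a^{-m}$ and $2m\omega-1=n\beta\omega$, the pointwise claims in (3) follow. By~\eqref{tails} and $2m-n>1$,
\[
\int\dist(\cdot,\Gamma)|v|\le C\sqrt\sigma,\qquad\int_{B(p,\rho)}|v|\le C\rho .
\]
Any weak limit of $v$ is thus carried by $\Gamma\setminus P$ and is divergence free outside $P$. Testing near $\Gamma_e$ with the components of $\zeta(x)(y-\gamma_\infty(x))$ shows that it is tangent to $\Gamma_e$. By~\eqref{J}, its $x$ component has marginal $j_e\,dx$. This identifies the limit and proves (2).

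\emph{The functional.} The first term of $\mathcal L_\beta$ is
\[
\tfrac12e^t\int a^{-m}|\nabla u|^2\le Ce^t\osc u\le C\sigma^{n(\beta-1)/2}\to0 .
\]
By~\eqref{tails}, $\mu^{1/\beta}$ is bounded in $L^1$. Since $0<2-\beta<1$, the functions $\mu^{(2-\beta)/\beta}$ are uniformly integrable. They tend to zero almost everywhere, so the second term also tends to zero.
\end{proof}

\subsection{Case of nearly uniform data}

\begin{proof}[Proof of Theorem~\ref{uniform}]
Take $y_*=0$. Reflect $a$ evenly and $u$ oddly across the ends, so that $a$ and $\nabla u$ live on a torus. Let $b_0=-(\beta-1)\varphi$, and write a bar for the mean in $x$. Set $g=(\bar b_0-\bar b_0(0))/c_0$, with $c_0=\bar b_0''(0)/2>0$. Then $g=y^2+O(y^3)$, and $g>0$ for $y\ne0$.

\emph{The late phase.} The proof of Theorem~\ref{main} applies to data $g+\eps\psi$ that are even in $x$. There is one closed edge $\{y=0\}$, with $j_e=1$, and $r=W=K=1$. Away from vertices, we only used that $g$ is smooth, positive off the edge, and equal to $K|y|^2$ to second order on it.

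The vertex barriers and the parameter $\varrho$ are not needed here. In Step~1 of Proposition~\ref{grad}, the maximum principle bounds the oscillation of $u$ by the difference of its values at the two ends, which the valley connects. In Step~2, the flux through every full section is $1$. So there are $N$ and $\eps_0$ for which global existence and conclusion (2) of Theorem~\ref{main} hold whenever $\eps<\eps_0$ and $\psi$ is close to $1$ in $C^{N+1}$.

\emph{The early phase.} Normalize the potential to $x+\phi$ with $\phi$ periodic. After a change of time the equation is
\[
\partial_\tau a=-\Phi(a),\qquad\Phi(a)=|\nabla(x+\phi)|^\beta .
\]
Work in the Sobolev space $H^{N+3}$ of the torus. The map $\Phi$ is homogeneous of degree zero. It equals $1$ at each positive function of $y$ alone, and it is smooth near such a function. Its differential at $1$ is $m\beta\mathcal P$, where $\mathcal P$ is the Fourier multiplier $\xi_1^2/|\xi|^2$, set to zero at $\xi=0$. Hence, for small $\zeta$,
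\[
\|\Phi(1+\zeta)-1-m\beta\mathcal P\zeta\|\le C\|\zeta\|\,\|\zeta-\bar\zeta\| .
\]

Write $1-\tau=e^{-\rho}$ and $a=e^{-\rho}+\eta b$, so that $b(0)=b_0+O(\eta)$. While $\eta e^\rho\|b\|$ is small,
\[
\partial_\rho b=-m\beta\mathcal Pb+R,\qquad\|R\|\le C\eta e^\rho\|b\|\,\|b-\bar b\| .
\]
The operators $e^{-m\beta\rho\mathcal P}$ are contractions, and they converge strongly to the mean in $x$ as $\rho\to\infty$. Let $\eta e^{\rho_1}=c_1$, a small fixed constant, and let $I=\int\|R\|\,d\rho$. As long as $\rho\le\rho_1$ and $\|b\|\le\|b_0\|+1$, Duhamel's formula gives
\[
I\le C\int_0^{\rho_1}\eta e^\rho\,\|e^{-m\beta\rho\mathcal P}(b_0-\bar b_0)\|\,d\rho+Cc_1(\eta+I).
\]
The integral tends to zero with $\eta$. For $Cc_1\le1/2$ we get $I\to0$. So the solution exists up to $\rho_1$, and $b(\rho_1)\to\bar b_0$.

Thus $a/(c_0\eta)\to g+c_2$ at that time, with $c_2>0$ if $c_1$ is small. A constant multiple of a solution is a solution after rescaling time, with the same flux. The solution that starts from $g+c_2$ is $g+c_2-\tau$.

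Fix $\eps<\min(\eps_0,c_2)$. By continuous dependence, $a/(c_0\eta)$ later equals $g+\eps\psi$, with $\psi\to1$ in $H^{N+3}\subset C^{N+1}$ as $\eta\to0$. The late phase now applies. Since $\eps$ can be taken arbitrarily small, the limit graph tends to $\{y=0\}$ in $C^1$.
\end{proof}

\begin{Remark}\label{sharp}
If $\varphi$ depends only on $y$, the solution is $a=\vs(s)+a_0(y)-\min a_0$, with $\vs'=-(\int a^{-m}dy)^{-\beta}$. For $2<\beta<3$ this gives $\vs'\asymp-\vs^\theta$ with $\theta<1$. For $\beta\ge3$ the integral is $O(|\log\vs|)$. In both cases $\vs$ reaches zero in finite time, so Theorem~\ref{uniform} fails for every $\beta>2$.
\end{Remark}

\section{Conclusions and discussion}

For $\beta>1$ with $(d-1)\beta(\beta-1)<2$, and point sources, the extended DMK equations converge to singular trees on open sets of initial data. No mesh, diffusion or lower bound on $\mu$ is involved. The mechanism also explains why the limits need not be optimal. A channel narrows so fast that, by~\eqref{C2}, the variation of its shape is integrable in time, and it freezes near where it formed. This agrees with the dependence on $\mu_0$ observed in~\cite{FCP}, and shows that this dependence is a property of the continuous model.

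Our results do not cover arbitrary initial data, distributed sources, or the endpoint $(d-1)\beta(\beta-1)=2$. The branch points in Theorem~\ref{main} are fixed by singularities of $\mu_0$, and Theorem~\ref{uniform} produces a single channel. Whether a branch point can form from bounded smooth data remains open.

\end{document}
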